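# The Price of an Argmin: Sharp Norm Bounds for Variational Symmetric Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many statistical estimators are symmetric functions of a sample, defined by minimizing an average loss. Zweig and Bruna approximate such functions by a ratio of two shallow networks on probability measures, at a cost exponential in the number of parameters. We determine how far this can be improved. For ridge regression in dimension $d$ with regularization $\lambda$, and any fixed accuracy better than that of the zero predictor, the smallest variation norm of a shallow measure network is
$$\lambda^{-\Theta(\min\{d,\ \lambda^{-1/3}\})},$$
up to a factor polynomial in $d$. The upper bound holds with a frozen first layer, while the lower bound allows arbitrary bounded test functions. For general convex Lipschitz losses with $p$ parameters, we replace the ratio by a single network of norm $(p/\epsilon)^{O(p)}$. For small $\epsilon$ this is optimal up to the constant in the exponent, both for least squares and for the geometric median.

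## 1 Introduction

Permutation-invariant networks are often trained to map an entire dataset to an estimate. The simplest architecture averages features of the data points and passes the result to a second network [Zah+17]. Zweig and Bruna [ZB20] view this architecture as a function on probability measures. They introduce norms that control its generalization at every input size, and classes $\mathcal S_1$ and $\mathcal S_2$ in which the first layer is respectively trained and frozen. To apply their theory to a given estimator, one needs to know how large a norm that estimator requires.

Section 4.2 of [ZB20] raises this question for *variational* symmetric functions, which are minimizers of an average loss. The Laplace method approximates such a function by a quotient of two shallow networks, with rates that deteriorate exponentially in the number of parameters. It is left open whether this reflects the method or the architecture.

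Least squares is a natural test. Its solution is a smooth function of the means of a few quadratic features, so averaging loses no information. It is also the standard benchmark for networks that learn in context [GTLV22]. We show that it nevertheless requires exponential norm, and we find the order of the exponent.

**Summary of Contributions:** Our main result, Theorem 4.1, gives matching bounds for ridge regression. Exponential dependence on the dimension is necessary until $d$ reaches $\lambda^{-1/3}$, and beyond that point the cost grows at most polynomially in $d$. Training the first layer, or replacing it by a bounded feature extractor of any depth, can only improve that polynomial and the constant in the exponent. We also remove the quotient from the Laplace approximation for all convex Lipschitz losses (Theorem 3.1). The resulting bound is sharp at small error (Proposition 3.2 and Corollary 4.2).

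**Related Work** The norms of [ZB20] extend those of [Bac17]. Other lower bounds for set networks concern the number of pooled features, either for analytic activations and a constructed target [ZB22] or for universality [SNS26]. Dagan and Feldman [DF20] prove exponential lower bounds for minimizing certain convex losses from non-adaptive statistical queries. All of these arguments show that the pooled features carry too little information. They cannot give an exponential bound for least squares, which is solvable from low-order statistics [STU17].

Our lower bound instead exploits the shallowness of the outer network, through a tensor norm of the kind used in communication complexity [LS09]. When $\lambda$ is very small, we adapt the spherical harmonic argument of Daniely [Dan17]. In the remaining range we use characters of the symmetric group. Raz and Spieker [RS95] used these to show that a related two-party problem about cycles has rank only $2^{O(n)}$. We obtain a bound of $n^{\Omega(n)}$ by treating each data point as a separate party. The gain comes from Hadamard's inequality, which also governs the nuclear norm of the determinant [Der16].

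Our upper bounds use Barron's Fourier representation [Bar93], the change of variables behind objective perturbation [CMS11], and rational approximation with one repeated pole, as in [SSV76]. The exponent $1/3$ also occurs in the number of adaptive gradient queries needed for quadratics of bounded trace [Liu+23]. We are not aware of an earlier matching bound on the norm of a measure network for these estimators.

**Roadmap:** Section 2 fixes notation. Section 3 treats general convex losses, and Section 4 gives the main result. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathbb I$ be a compact convex subset of a Euclidean space, with $R=\sup_{z\in\mathbb I}|z|\in[1,2]$. A finite set of points is identified with its empirical measure in $\mathcal P(\mathbb I)$, and $\langle\phi,\mu\rangle=\int\phi\,d\mu$. Given losses $\phi_t\in C(\mathbb I)$ indexed by $t\in T\subseteq\mathbb R^p$, put $E_\mu(t)=\langle\phi_t,\mu\rangle$. A map $F:\mathcal P(\mathbb I)\to T$ is an *$\epsilon$-minimizer* if
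$$E_\mu(F(\mu))\le\min_{t\in T}E_\mu(t)+\epsilon\qquad\text{for all }\mu\in\mathcal P(\mathbb I).\tag{1}$$

### 2.2 Shallow Networks on Measures

Let $\sigma$ be the ReLU and $\tilde z=(z,R)$. Following [ZB20], consider test functions
$$\phi(z)=\int\sigma(w\cdot\tilde z)^2\,\nu(dw),$$
where $w$ ranges over the unit sphere. The norm $\gamma_1(\phi)$ is the least total variation of such a $\nu$. The norm $\gamma_2(\phi)$ is the least $L_2$ norm of a density of $\nu$ with respect to the uniform probability measure. We add $\gamma_0(\phi)=\|\phi\|_\infty$, defined for every continuous $\phi$.

With $\mathcal A_i=\{\phi:\gamma_i(\phi)\le1\}$, define
$$\|f\|_{\mathcal S_i}=\inf\Big\{\|\chi\|_{\rm TV}:\ f(\mu)=\int_{\mathcal A_i}\sigma(\langle\phi,\mu\rangle)\,\chi(d\phi)\Big\}.$$
Then $\mathcal S_1$ and $\mathcal S_2$ are the infinite-width classes of [ZB20], and
$$\|f\|_{\mathcal S_0}\le2R^2\|f\|_{\mathcal S_1}\le2R^2\|f\|_{\mathcal S_2}.$$
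The norm of a vector-valued map is the largest norm of a coordinate. Our object of study is the cost
$$\mathcal C_i(\epsilon)=\inf\{\|F\|_{\mathcal S_i}:\ F\text{ is an }\epsilon\text{-minimizer}\}.$$

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in Theorem 4.1 and its proof, where they may depend on $\epsilon$.

## 3 From Ratios to Single Networks

### 3.1 Convex Losses

The Laplace method returns the mean of the density proportional to $e^{-\beta E_\mu(t)}$, and the quotient arises from normalizing it. Convexity offers a density that is already normalized. If $\nabla E_\mu$ is a diffeomorphism onto $\mathbb R^p$ and $\varrho$ is a probability density concentrated near zero, then
$$\varrho(\nabla E_\mu(t))\,\det\nabla^2E_\mu(t)$$
is a probability density concentrated on near-minimizers. For each $t$, it is a sum of products of $2p$ functions, each depending on one linear statistic of $\mu$.

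**Theorem 3.1.** *Let $T$ be the unit ball of $\mathbb R^p$, let $i\in\{0,1\}$, and let $M\ge1$. Suppose that for $|t|\le2$ the loss $\phi_t(z)$ is convex and $1$-Lipschitz in $t$, and $\gamma_i(\phi_t)\le M$. Then for $0<\epsilon\le1/2$,*
$$\mathcal C_i(\epsilon)\le M^2(p/\epsilon)^{Cp}.$$

### 3.2 The Geometric Median

The motivating example in [ZB20] is the median. Its multivariate version has $\phi_t(x)=|x-t|$, with $\mathbb I=T$ the unit ball of $\mathbb R^d$.

**Proposition 3.2.** *For the geometric median with $d\ge C$ and $\epsilon\le d^{-8}$,*
$$\epsilon^{-cd}\le\mathcal C_0(\epsilon)\le2\,\mathcal C_1(\epsilon)\le\epsilon^{-Cd}.$$
*The lower bound only requires (1) on sets of three points.*

## 4 Approximation of Least Squares

Let $\mathbb I=\{(x,y)\in\mathbb R^d\times\mathbb R:|x|\le1,\ |y|\le1\}$, let $T=\mathbb R^d$, and set
$$\phi_t(x,y)=(y-t\cdot x)^2+\lambda|t|^2.$$
With $\Sigma=\int xx^\top d\mu$ and $b=\int yx\,d\mu$, the minimizer is $g(\mu)=(\Sigma+\lambda I)^{-1}b$. Since $E_\mu(0)\le1$, the zero map is a $1$-minimizer. The next theorem gives the cost of any fixed improvement on it.

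**Theorem 4.1.** *Fix $\epsilon\in(0,1)$ and let $k=\min\{d,\lambda^{-1/3}\}$. There are $c,C>0$, depending only on $\epsilon$, such that whenever $k\ge C$,*
$$\lambda^{-ck}\le\mathcal C_0(\epsilon)\le4\,\mathcal C_1(\epsilon)\le4\,\mathcal C_2(\epsilon)\le d^8\lambda^{-Ck}.$$
*The lower bound only requires (1) on multisets of at most $Ck$ points.*

For example, at $\lambda=d^{-3}$ the cost is $d^{\Theta(d)}$. Yet $g$ is then a function of $O(d^2)$ pooled quadratic features, with Lipschitz constant polynomial in $d$.

**The upper bound.** Chebyshev iteration approximates $g$ by a polynomial of degree about $\lambda^{-1/2}$. We do better by first computing $(I+w\Sigma)^{-1}b$ with Cramer's rule. The reciprocal of the determinant is a Gaussian partition function, which is an inexpensive network. Since $\operatorname{tr}\Sigma\le1$, the adjugate has effective degree $O(|w|)$ in every dimension. Extrapolating from regularization $1/w$ down to $\lambda$ then takes degree $(w\lambda)^{-1/2}$. A contour integral makes these degrees add, and they balance at $w=\lambda^{-1/3}$.

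**The lower bound.** We encode a permutation $\pi$ of $n$ elements by the data points $(e_j-e_{\pi(j)})/2$. Then $\Sigma$ is a multiple of the Laplacian of a union of cycles, with nonzero eigenvalues at least $cn^{-3}$. When $\lambda\ll n^{-3}$, regression therefore decides whether two elements share a cycle. This predicate has a constant fraction of its Fourier mass on Young diagrams with at least $n/2$ rows. A neuron has mass only $n^{-\Omega(n)}$ there, whatever its test function.

Rescaling the quadratic loss shows that Theorem 3.1 cannot be improved in general.

**Corollary 4.2.** *For $p\ge C$ and $\epsilon\le p^{-3}$, there is a quadratic loss satisfying the hypotheses of Theorem 3.1, with $M\le C$, for which $\mathcal C_0(\epsilon)\ge\epsilon^{-cp}$.*

## 5 Conclusion

The exponential cost observed in [ZB20] for variational functions belongs to the architecture. It persists for quadratic losses, small input sets and unrestricted test functions. The Laplace approximation can still be improved: a single network suffices, and for least squares the dimension in the exponent can be replaced by $\min\{d,\lambda^{-1/3}\}$.

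We have not matched the constants in the exponents, and our lower bounds do not address width when the weights are unbounded. The exact cost of the geometric median when $d$ is much larger than $1/\epsilon$ also remains open.

## A Omitted Proofs

### A.1 Fourier and Tensor Norm Background

The upper bounds use an algebra of functions on measures. Fix $i\in\{0,1,2\}$ and $M\ge1$, and define
$$\|f\|_W=\inf\Big\{\int\big(1+\gamma_i(\psi)/M\big)^2\,|\Xi|(d\psi):\ f(\mu)=\int e^{\mathrm i\langle\psi,\mu\rangle}\,\Xi(d\psi)\Big\},$$
where $\Xi$ is a complex measure. Our representations depend measurably on their parameters, so we may apply the triangle inequality to integrals.

**Lemma A.1.**

(a) $\|ff'\|_W\le\|f\|_W\|f'\|_W$.

(b) *If $h(s)=\int e^{\mathrm i\omega s}\hat h(\omega)\,d\omega$ is a Schwartz function, then*
$$\|h(\langle\psi,\cdot\rangle)\|_W\le(1+\gamma_i(\psi)/M)^2\int(1+|\omega|)^2|\hat h(\omega)|\,d\omega.$$

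(c) $\|\operatorname{Re}f\|_{\mathcal S_i}\le CM^2(1+\gamma_i(1))\|f\|_W$.

*Proof.* For (a), convolve the representing measures and use $1+a+a'\le(1+a)(1+a')$. Part (b) follows from the definition.

For (c), write $\psi=\omega\phi$ with $\omega=\gamma_i(\psi)$ and $\phi\in\mathcal A_i$. Then $s=\langle\phi,\mu\rangle\in[-8,8]$, and Taylor's formula gives
$$e^{\mathrm i\omega s}=e^{-8\mathrm i\omega}\big(\sigma(1)+\mathrm i\omega\,\sigma(s+8)\big)-\omega^2\int_{-8}^8e^{\mathrm i\omega a}\sigma(s-a)\,da.$$
Each neuron here has a test function of norm at most $1+8\gamma_i(1)$. The total weight is at most $C(1+\omega)^2\le CM^2(1+\omega/M)^2$. Integrate against $\Xi$ and take real parts. ∎

Fix a smooth, compactly supported $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$, and write $[s]_H=s\,\vartheta(s/H)$. By (b),
$$\big\|[\langle\psi,\cdot\rangle]_H\big\|_W\le CH\qquad\text{whenever }\gamma_i(\psi)\le CMH.\tag{2}$$

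The lower bounds use a second norm. A *product function* is $\prod_jh_j(z_j)$, where the $h_j$ are measurable, complex-valued and bounded by $1$. Let $\|q\|_\otimes$ be the infimum of the total variation over representations of $q(z_1,\dots,z_n)$ as an integral of product functions. This norm is submultiplicative.

**Lemma A.2.** *Let $\mu_z=\theta_0\mu_0+\sum_{j=1}^n\theta_j\mu_{j,z_j}$ be a mixture with fixed weights, whose $j$th component depends measurably on $z_j$ alone. Then $\|z\mapsto f(\mu_z)\|_\otimes\le C\|f\|_{\mathcal S_0}$.*

*Proof.* Extend $\sigma$ from $[-1,1]$ to a continuous, piecewise linear, $4$-periodic function. Its Fourier coefficients are absolutely summable. For real $\omega$, the map $z\mapsto e^{\mathrm i\omega\langle\phi,\mu_z\rangle}$ is a product function. Thus every neuron has tensor norm at most $C$. ∎

**Lemma A.3.** *Let $d\ge4$, and let $q(u,v)$ be a real function of two unit vectors in $\mathbb R^d$. Let $\bar q(\rho)$ be its rotation average over pairs with $u\cdot v=\rho$. For each integer $J\ge1$, some real polynomial $P$ of degree at most $J$ satisfies*
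$$\sup_{|\rho|\le3/4}|\bar q(\rho)-P(\rho)|\le\|q\|_\otimes(5d/J)^{(d-2)/2}.$$

*Proof.* Let $P_j$ be the Legendre polynomials of $\mathbb S^{d-1}$, normalized by $P_j(1)=1$. Averaging over $\{v:u\cdot v=\rho\}$ multiplies a spherical harmonic of degree $j$ by $P_j(\rho)$ [EF14]. By Cauchy–Schwarz, a product function therefore has average $\sum_ja_jP_j(\rho)$ with $\sum_j|a_j|\le1$. It suffices to bound $P_j$ for $j>J$.

Laplace's integral formula states that $P_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. With $Y=1-\xi^2$ and $|\rho|\le3/4$,
$$|P_j(\rho)|\le\mathbb E\big(1-(1-\rho^2)Y\big)^{j/2}\le\mathbb Ee^{-jY/5}.$$
Put $a=(d-2)/2$. The variable $Y$ has law $\mathrm{Beta}(a,1/2)$, whose density relative to $\mathrm{Beta}(a,1)$ is increasing. Hence $\mathbb P(Y\le y)\le y^a$, and
$$\mathbb Ee^{-jY/5}\le\Gamma(a+1)(5/j)^a\le(5d/j)^a.\qquad∎$$

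### A.2 Proof of Theorem 3.1

Let $\varrho_1$ be a fixed smooth probability density supported in $[-1,1]$. Put $a=\epsilon/p$ and $\varrho(v)=\prod_ja^{-1}\varrho_1(v_j/a)$, which is supported in $|v|\le\epsilon$. Define
$$\tilde E_\mu(t)=(E_\mu*\varrho)(t)+\epsilon B(t),\qquad B(t)=-\sqrt{1-|t|^2}.$$
Then $|\tilde E_\mu-E_\mu|\le2\epsilon$ on $T$, and $\tilde E_\mu$ has positive definite Hessian in the interior. Since $B$ has infinite slope at the boundary, $\tilde E_\mu(t)-v\cdot t$ has a unique interior minimizer $t_v$ for every $v\in\mathbb R^p$. Thus $\nabla\tilde E_\mu$ is a diffeomorphism from the open ball onto $\mathbb R^p$, with inverse $v\mapsto t_v$.

For $|v|\le\epsilon$ we have $E_\mu(t_v)\le\min_TE_\mu+6\epsilon$. We also have $t_v\in T'=\{t:|\nabla B(t)|\le2/\epsilon\}$, a set independent of $\mu$. By Jensen's inequality, the following map is a $6\epsilon$-minimizer:
$$F(\mu)=\int t_v\,\varrho(v)\,dv=\int_{T'}t\,\varrho(\nabla\tilde E_\mu(t))\det\nabla^2\tilde E_\mu(t)\,dt.$$

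On $T'$ we have $\|\nabla^2B\|=(1+|\nabla B|^2)^{3/2}\le C\epsilon^{-3}$. Also $\gamma_i(1)\le1$. By differentiating the mollifier, each first or second partial derivative of $\tilde E_\mu$ at $t\in T'$ equals $\langle\psi,\mu\rangle$ for some $\psi$ with
$$\gamma_i(\psi)\le MH,\qquad\|\psi\|_\infty\le H,\qquad H=C(p/\epsilon)^3.$$
The second bound uses the Lipschitz assumption.

By (2), each Hessian entry has $W$-norm at most $CH$. By Lemma A.1(b), each of the $p$ factors of $\varrho(\nabla\tilde E_\mu(t))$ has $W$-norm at most $Ca^{-1}(1+H/a)^2$. The determinant has $p!$ terms, and $T'$ has volume at most $2^p$. Parts (a) and (c) of Lemma A.1 give $\|F\|_{\mathcal S_i}\le M^2(p/\epsilon)^{Cp}$. Finally, replace $\epsilon$ by $\epsilon/6$. ∎

### A.3 Proof of Proposition 3.2

For the upper bound, write $|x-t|=c_d\,\mathbb E|w\cdot(x-t)|$, with $w$ uniform on the sphere and $c_d\le C\sqrt d$. Replace $|s|$ by its average over $[s-a,s+a]$, which equals
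$$\frac{\sigma(s+a)^2-\sigma(s-a)^2+\sigma(a-s)^2-\sigma(-s-a)^2}{4a}.$$
For $a=\epsilon/(4c_d)$, the new loss is convex, $1$-Lipschitz and within $\epsilon/4$ of the original. Its $\gamma_1$ norm is at most $Cd/\epsilon$. Apply Theorem 3.1 with accuracy $\epsilon/2$.

For the lower bound, let $F$ be an $\epsilon$-minimizer and take $\mu_{u,v}=(\delta_0+\delta_u+\delta_v)/3$ for unit vectors $u,v$. Suppose $\rho=u\cdot v\in[-3/4,3/4]$. Every line is then at distance at least $c$ from one of the three points, say $x$. Along that line and inside $T$, the second derivative of $|t-x|$ is at least $c^2/8$. So the objective is uniformly strongly convex, and $F(\mu_{u,v})$ is within $\eta=C\sqrt\epsilon$ of its minimizer $t^*$.

The point $t^*$ is the Fermat point of the triangle. It equals $0$ when $\rho\le-1/2$. Otherwise it lies on the bisector of $u$ and $v$, and sees them at an angle of $120^\circ$. Thus
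$$u\cdot t^*=\tfrac12\,\sigma\Big(1+\rho-\sqrt{(1-\rho^2)/3}\Big).$$
This function of $\rho$ is convex, vanishes to the left of $-1/2$, and has right derivative $1/3$ there. Its central second difference at $-1/2$ with step $h$ is therefore at least $h/3$.

Let $q(u,v)=u\cdot F(\mu_{u,v})$. Lemma A.2 gives $\|q\|_\otimes\le Cd\|F\|_{\mathcal S_0}$. Suppose a polynomial of degree at most $J$ is within $\eta$ of $\bar q$ on $[-3/4,3/4]$. It is bounded by $2$ there, so two applications of Bernstein's inequality give
$$h/3-8\eta\le CJ^2h^2\qquad(0<h\le1/10).$$
With $h=48\eta$, this fails for $J=\lfloor c\epsilon^{-1/4}\rfloor$ when $c$ is small. For that $J$, Lemma A.3 forces
$$Cd\,\|F\|_{\mathcal S_0}(5d/J)^{(d-2)/2}\ge\eta.$$
Since $5d/J\le C\epsilon^{1/8}$, the claim follows for large $d$. ∎

### A.4 Proof of Theorem 4.1

The middle inequalities hold because $R^2=2$.

#### A.4.1 Upper Bound in $\mathcal S_2$

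We first check that quadratic test functions are inexpensive. Let $D=d+2$, let $w$ be uniform on $\mathbb S^{D-1}$, and let $B$ be a symmetric matrix. Then
$$\mathbb E\big[\sigma(w\cdot\tilde z)^2\,w^\top Bw\big]=\frac{\tilde z^\top(2B+\operatorname{tr}(B)I)\tilde z}{2D(D+2)}.$$
The inverse of $B\mapsto2B+\operatorname{tr}(B)I$ is a contraction in Frobenius norm. Hence
$$\gamma_2(\tilde z^\top A\tilde z)\le Cd^2\|A\|_F\tag{3}$$
for every matrix $A$. We use the $W$-norm with $i=2$ and $M=d^3$. Lemma A.1(c) becomes $\|\operatorname{Re}f\|_{\mathcal S_2}\le Cd^8\|f\|_W$.

**Lemma A.4.** *Let $w\in\mathbb C$ with $|w|\ge1$ and $|\arg w|\le\pi/6$. For every integer $J\ge1$ and $0<\eta\le1/3$, there is $G_w:\mathcal P(\mathbb I)\to\mathbb C^d$ such that*
$$\|G_w\|_W\le\big(CJ|w|\log(1/\eta)\big)^{CJ},\qquad\sup_\mu\big|G_w(\mu)-(I+w\Sigma)^{-1}b\big|\le\eta+\sum_{J<j<d}\frac{|w|^j}{j!}.$$

*Proof.* We treat the two factors in Cramer's rule separately.

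*The reciprocal determinant.* For independent standard Gaussian vectors $\zeta,\zeta'$,
$$Z(\mu):=\det(I+w\Sigma)^{-1}=\mathbb E\exp\big(-\tfrac w2(\zeta^\top\Sigma\zeta+\zeta'^\top\Sigma\zeta')\big),\qquad|Z|\le1.$$
Multiply $e^{-sw/|w|}$ by a fixed smooth function equal to $1$ for $s\ge0$ and $0$ for $s\le-1$. The result is a Schwartz function, with bounds uniform in $w$. Lemma A.1(b) and (3) give
$$\|Z\|_W\le C\,\mathbb E\big(1+|w|(|\zeta|^2+|\zeta'|^2)/d\big)^2\le C|w|^2.$$

*The adjugate.* Let $\mathsf e_j(\Sigma)$ be the $j$th elementary symmetric polynomial of the eigenvalues. Then
$$\operatorname{adj}(I+w\Sigma)\,b=\sum_{j<d}w^jN_jb,\qquad N_j=\sum_{l=0}^j(-1)^l\,\mathsf e_{j-l}(\Sigma)\,\Sigma^l.$$
On an eigenvector of $\Sigma$, the matrix $N_j$ acts by the $j$th elementary symmetric polynomial of the other eigenvalues. Since $\operatorname{tr}\Sigma\le1$ and $|b|\le1$, we get $|N_jb|\le1/j!$. Discarding the terms with $j>J$ accounts for the sum in the statement.

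For the remaining terms, let $\xi_0,\xi_1,\dots$ be independent uniform sign vectors. We use the identities
$$\Sigma^lb=\mathbb E\big[\xi_0\,(\xi_0^\top\Sigma\xi_1)\cdots(\xi_{l-1}^\top\Sigma\xi_l)(\xi_l\cdot b)\big],\qquad\operatorname{tr}\Sigma^l=\mathbb E\big[(\xi_1^\top\Sigma\xi_2)\cdots(\xi_l^\top\Sigma\xi_1)\big],$$
$$\mathsf e_l(\Sigma)=\frac1{l!}\sum_{\pi\in\mathfrak S_l}\operatorname{sgn}(\pi)\prod_{\text{cycles }O\text{ of }\pi}\operatorname{tr}\Sigma^{|O|}.$$
With fresh sign vectors for each trace, they give
$$\mathsf e_{j-l}(\Sigma)\,\Sigma^lb=\mathbb E\Big[\pm\,\xi_0\prod_{a=0}^jL_a(\mu)\Big].\tag{4}$$
Each $L_a$ is a linear statistic $\xi^\top\Sigma\xi'$ or $\xi\cdot b$, possibly with $\xi=\xi'$. By (3), its test function has $\gamma_2$ norm at most $CM$.

*Truncation.* Fix $\mu$. The inequalities of Khintchine, Hölder and Minkowski give $\|L_a\|_{L_r}\le2r$ for all $r\ge1$. Hence $\mathbb P(|L_a|>H)\le e^{-H/(2e)}$ for $H\ge2e$.

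Replace each $L_a$ in (4) by $[L_a]_H$. This changes (4) by $\mathbb E[\xi_0Y]$, where
$$|Y|\le\mathbf 1\{\max_a|L_a|>H\}\prod_a|L_a|.$$
By the inequalities of Bessel and Hölder,
$$|\mathbb E[\xi_0Y]|\le\|Y\|_{L_2}\le(8(J+1))^{J+1}\big((J+1)e^{-H/(2e)}\big)^{1/4}.$$
There are at most $(J+1)^2$ terms, with coefficients of modulus at most $|w|^J$. Taking $H=CJ\log(2J|w|/\eta)$ makes the total change at most $\eta$, for every $\mu$.

By (2) and Lemma A.1(a), each truncated term has $W$-norm at most $(CH)^{J+1}$. Define $G_w$ as the product of $Z$ and the truncated sum. ∎

We now prove the upper bound. Write $|t|_\mu=|(\Sigma+\lambda I)^{1/2}t|$. Then
$$E_\mu(t)-\min E_\mu=|t-g|_\mu^2,\qquad|t|_\mu\le\sqrt2\,|t|,\qquad|g|_\mu\le1.$$

Suppose first that $k=d$. Apply Lemma A.4 with $w=1/\lambda$, $J=d$ and $\eta=\lambda\sqrt\epsilon/4$. Then $\lambda^{-1}\operatorname{Re}G_w$ is an $\epsilon$-minimizer, with $\mathcal S_2$ norm at most $d^8\lambda^{-Cd}$.

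Now suppose that $k=\lambda^{-1/3}\ge2$. Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil k\log_2(4/\sqrt\epsilon)\rceil$, and define
$$Q(s)=\frac{T_m\big((1+ks)^{-1}\big)}{T_m\big((1-k\lambda)^{-1}\big)},\qquad r(s)=\frac{1-Q(s)}{s+\lambda}.$$
The denominator of $Q$ is at least $T_m(1+k^{-2})\ge\frac12(1+1/k)^m\ge2/\sqrt\epsilon$. Hence $|Q|\le\sqrt\epsilon/2$ on $[0,\infty)$, and
$$|r(\Sigma)b-g|_\mu=|Q(\Sigma)g|_\mu\le\sqrt\epsilon/2.\tag{5}$$

Since $Q(-\lambda)=1$, the only pole of $r$ is $-1/k$. Also $r$ vanishes at infinity. Let $\Gamma$ be the circle of radius $1/(2k)$ around $-1/k$. Cauchy's formula gives, for $s\ge0$,
$$r(s)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{r(\zeta)}{s-\zeta}\,d\zeta.$$
On $\Gamma$ we have $|1+k\zeta|^{-1}=2$ and $|\zeta+\lambda|\ge1/(4k)$, so $|r(\zeta)|\le8k5^m$.

Put $w=-1/\zeta$. Then $1\le|w|\le2k$, $|\arg w|\le\pi/6$, and $(s-\zeta)^{-1}=w/(1+ws)$. Therefore
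$$r(\Sigma)b=\int(I+w\Sigma)^{-1}b\ \Omega(dw)$$
for a complex measure $\Omega$, independent of $\mu$, with total variation at most $V=8k5^m\le e^{Ck}$.

Take $\eta=\sqrt\epsilon/(8V)$, and choose $J=\lceil Ck\rceil$ large enough that $\sum_{j>J}(2k)^j/j!\le\eta$. The map $F=\operatorname{Re}\int G_w\,\Omega(dw)$ is within $\sqrt\epsilon/4$ of $r(\Sigma)b$. By (5), it is an $\epsilon$-minimizer. Since $\log(1/\eta)\le Ck$, Lemma A.4 gives $\|F\|_{\mathcal S_2}\le d^8k^{Ck}\le d^8\lambda^{-Ck}$. ∎

#### A.4.2 Probing the Null Space

Put $\theta=1/\lceil4/(1-\epsilon)\rceil$, so that $\epsilon\le1-4\theta$. Let $\nu$ be a probability measure on the unit ball with second moment matrix $S$, and let $|x_0|\le1$. We use inputs of the form
$$\mu=\theta\,(\nu\otimes\delta_0)+(1-\theta)\,\delta_{(x_0,1)}.\tag{6}$$
If $\nu$ is the empirical measure of $n$ points, then $\mu$ is the empirical measure of $n/\theta$ points.

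**Lemma A.5.** *Let $F$ satisfy (1) at the input (6), and let $q=x_0\cdot F(\mu)$. Then $|q|\le3$, and:*

(a) *If $(x_0\cdot t)^2\le\frac{\theta^3}8t^\top St$ for all $t$, then $|q|\le\theta/2$.*

(b) *If some $t_0$ satisfies $St_0=0$, $x_0\cdot t_0=1$ and $\lambda|t_0|^2\le\theta$, then $q\ge\theta$.*

*Proof.* At $t=F(\mu)$ we have
$$E_\mu(t)=\theta\,t^\top St+(1-\theta)(1-q)^2+\lambda|t|^2\le E_\mu(0)+\epsilon\le2.$$
This gives $|q|\le3$ and (a). In case (b), comparison with $t_0$ gives
$$(1-\theta)(1-q)^2\le\theta+\epsilon\le1-3\theta\le(1-\theta)^3.\qquad∎$$

#### A.4.3 Lower Bound for $\lambda\ge d^{-6}$

Equip the symmetric group $\mathfrak S_n$ with the uniform probability measure. For a partition $\alpha$ of $n$, let $\chi_\alpha$ be its irreducible character, $f_\alpha$ its dimension, and $\Pi_\alpha$ the orthogonal projection onto its isotypic component in $L_2(\mathfrak S_n)$.

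Write $\mathrm{ct}$ for the content of a cell (column minus row), $\mathrm{hk}$ for its hook length, and $\mathrm{cyc}(\pi)$ for the number of cycles of $\pi$. Let $\tau=(1\,2)$. We use the following standard facts [Mac95, Chapter I].

- **(R1)** $x^{\mathrm{cyc}(\pi)}=\sum_\alpha\chi_\alpha(\pi)\prod_{\square\in\alpha}\frac{x+\mathrm{ct}(\square)}{\mathrm{hk}(\square)}$.
- **(R2)** $\mathbb E_\pi[\chi_\alpha(\pi\tau)\chi_\alpha(\pi)]=\chi_\alpha(\tau)/f_\alpha=\binom n2^{-1}\sum_{\square\in\alpha}\mathrm{ct}(\square)$.
- **(R3)** The dimension $f_\alpha$ counts standard tableaux of shape $\alpha$. The multiplicity of the sign representation in the restriction of $\alpha$ to $\mathfrak S_j$ counts those whose first column begins with $1,\dots,j$.

Let $\Pi$ be the sum of the $\Pi_\alpha$ over partitions with at least $n/2$ rows.

**Lemma A.6.** *If $H(\pi)=\prod_{a=1}^nh_a(\pi(a))$ with $|h_a|\le1$, then $\|\Pi H\|_2\le C^nn^{-n/4}$.*

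*Proof.* For $U\subseteq[n]$ of size $j$, consider the orthogonal projection
$$A_UH(\pi)=\frac1{j!}\sum_{\pi'\in\mathfrak S_U}\operatorname{sgn}(\pi')H(\pi\pi').$$
For our $H$, the sum equals $\det\big(h_a(\pi(a'))\big)_{a,a'\in U}\prod_{a\notin U}h_a(\pi(a))$. Hadamard's inequality gives
$$|A_UH|\le j^{j/2}/j!\le e^jj^{-j/2}.$$

The average of $A_U$ over all $U$ of size $j$ is convolution with a class function. It acts on the $\alpha$ component by the scalar $m_\alpha/f_\alpha\ge0$, where $m_\alpha$ is the multiplicity in (R3).

Suppose $\alpha$ has exactly $j$ rows. A standard tableau of shape $\alpha$ is determined by the set of entries in its first column and the relative order of the other entries. There are at most $\binom nj$ choices for the former and $m_\alpha$ for the latter. Thus $f_\alpha\le\binom njm_\alpha$, and
$$\sum_{\alpha\text{ with }j\text{ rows}}\|\Pi_\alpha H\|_2^2\le\binom nj\,\mathbb E_U\|A_UH\|_2^2\le\binom nje^{2j}j^{-j}.$$
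Summing over $j\ge n/2$ gives $\|\Pi H\|_2^2\le(2e^2)^n(n/2)^{-n/2}$. ∎

Let $K(\pi)=1$ if $1$ and $2$ lie in the same cycle of $\pi$, and $K(\pi)=-1$ otherwise.

**Lemma A.7.** *For all large $n$, $\|\Pi K\|_2\ge1/15$.*

*Proof.* Multiplication by $\tau$ splits the cycle containing $1$ and $2$, or merges their two cycles. Hence $K(\pi)=\mathrm{cyc}(\pi\tau)-\mathrm{cyc}(\pi)$. Write $\mathrm{cyc}=\sum_\alpha\beta_\alpha\chi_\alpha$. By (R2),
$$\|\Pi_\alpha K\|_2^2=2\beta_\alpha^2\big(1-\chi_\alpha(\tau)/f_\alpha\big).$$

By (R1), $\beta_\alpha$ is the derivative at $x=1$ of the product over cells. Take $\alpha=(a,a',1^r)$ with $a\ge a'\ge1$. Exactly one cell has content $-1$. The product of $1+\mathrm{ct}$ over the other cells is $(-1)^ra!\,(a'-1)!\,r!$. The product of the hook lengths is
$$(a+r+1)(a'+r)\,r!\,(a'-1)!\,\frac{a!}{a-a'+1}.$$
Therefore
$$|\beta_\alpha|=\frac{a-a'+1}{(a+r+1)(a'+r)}\ge\frac{a-a'}{n^2}.$$

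If $a+a'\le n/2$, then $r\ge n/2$, so $\alpha$ contributes to $\Pi$. Its contents sum to at most $\binom a2+\binom{a'}2-\binom r2\le0$, so $\chi_\alpha(\tau)\le0$ by (R2). It follows that
$$\liminf_{n\to\infty}\|\Pi K\|_2^2\ge2\iint_{x\ge y\ge0,\ x+y\le1/2}(x-y)^2\,dx\,dy=\frac1{192}>\frac1{15^2}.\qquad∎$$

Now take $n=\lfloor(\theta^4/36)^{1/3}k\rfloor\le d$. For $\pi\in\mathfrak S_n$, let $\mu_\pi$ be the input (6) with
$$\nu=\frac1n\sum_{j=1}^n\delta_{(e_j-e_{\pi(j)})/2},\qquad x_0=s(e_1-e_2),\qquad s=\frac{\theta^{3/2}}{6n}.$$
Here $t^\top St=\frac1{4n}\sum_j(t_j-t_{\pi(j)})^2$. There are two cases.

- If $K(\pi)=1$, Cauchy–Schwarz along the common cycle gives $(t_1-t_2)^2\le4n^2\,t^\top St$. So Lemma A.5(a) applies.
- If $K(\pi)=-1$, let $t_0$ be $1/s$ times the indicator vector of the cycle containing $1$. Then $St_0=0$, $x_0\cdot t_0=1$ and $\lambda|t_0|^2\le36\lambda n^3/\theta^3\le\theta$. So Lemma A.5(b) applies.

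Let $F$ be an $\epsilon$-minimizer and $q(\pi)=x_0\cdot F(\mu_\pi)$. In the variables $z_j=\pi(j)$, Lemma A.2 gives $\|q\|_\otimes\le C\|F\|_{\mathcal S_0}$.

Choose a polynomial $P$, depending only on $\epsilon$, that is within $1/30$ of $1$ on $[-\theta/2,\theta/2]$ and within $1/30$ of $-1$ on $[\theta,3]$. Then $\|P(q)-K\|_\infty\le1/30$. Lemmas A.6 and A.7, together with submultiplicativity, give
$$\frac1{30}\le\|\Pi P(q)\|_2\le C^nn^{-n/4}\big(1+\|F\|_{\mathcal S_0}\big)^{\deg P}.$$
Thus $\|F\|_{\mathcal S_0}\ge k^{ck}$ for large $k$. When $\lambda\ge d^{-6}$ we have $k\ge\lambda^{-1/6}$, and the bound $\lambda^{-ck}$ follows. ∎

#### A.4.4 Lower Bound for $\lambda<d^{-6}$

In this range $k=d$. For unit vectors $u,v$, let $\mu_{u,v}$ be the input (6) in which $\nu$ is uniform on a measurably chosen orthonormal basis of $u^\perp$, and $x_0=sv$ with $s^2=\theta^3/(8d)$. Then $S=(I-uu^\top)/(d-1)$.

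Let $F$ be an $\epsilon$-minimizer and $q(u,v)=sv\cdot F(\mu_{u,v})$. Lemma A.2 gives $\|q\|_\otimes\le Cd\|F\|_{\mathcal S_0}$.

If $u\cdot v=0$, Lemma A.5(a) applies. If $u\cdot v=\rho_1:=\sqrt{8d\lambda}/\theta^2$, Lemma A.5(b) applies with $t_0=u/(s\rho_1)$. For large $d$ we have $\rho_1\le1/2$, and
$$|\bar q|\le3,\qquad\bar q(\rho_1)-\bar q(0)\ge\theta/2.$$

Suppose a polynomial $P$ of degree at most $J$ is within $\theta/8$ of $\bar q$ on $[-3/4,3/4]$. Bernstein's inequality gives $|P'|\le8J$ on $[0,1/2]$, so $\theta/4\le8J\rho_1$. This fails for $J=\lfloor\theta/(64\rho_1)\rfloor$. For that $J$, Lemma A.3 forces
$$Cd\,\|F\|_{\mathcal S_0}(5d/J)^{(d-2)/2}\ge\theta/8.$$
Finally, $5d/J\le Cd^{3/2}\lambda^{1/2}\le C\lambda^{1/4}$. Hence $\|F\|_{\mathcal S_0}\ge\lambda^{-cd}$ for large $d$.

Both lower bounds used multisets of at most $k/\theta$ points, which completes the proof of Theorem 4.1. ∎

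### A.5 Proof of Corollary 4.2

Take $d=p$ and $\lambda=32\epsilon$. On the domain of Section 4, define
$$\phi_t(x,y)=\tfrac1{16}\big((\sqrt\lambda\,y-t\cdot x)^2+\lambda|t|^2\big).$$
For $|t|\le2$, this loss is convex and $1$-Lipschitz in $t$. The identity $s^2=\sigma(s)^2+\sigma(-s)^2$ gives $\gamma_1(\phi_t)\le C$.

The minimizer over $\mathbb R^p$ is $\sqrt\lambda\,g(\mu)$, which lies in the unit ball because $\lambda|g|^2\le1$. So if $F$ is an $\epsilon$-minimizer for this loss, then $F/\sqrt\lambda$ is a $\frac12$-minimizer for ridge regression. Since $\epsilon\le p^{-3}$, we have $k\ge p/4$. Theorem 4.1 gives $\|F\|_{\mathcal S_0}\ge\lambda^{1/2-ck}\ge\epsilon^{-c'p}$ for large $p$. ∎
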